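# Optimal Reorientation of Gyroscopes: The Best Nutation Damping and the Minimum-Fuel Maneuver

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the least torque needed to turn the spin axis of a gyroscope through an angle $0<\theta<\pi$ in a given time $T$, from pure spin to pure spin, with ideal transverse actuators. When effort is the $L^p$ norm of the torque, $1<p\le\infty$, we find its minimum to second order in the high-spin limit. In that limit, optimal maneuvers consist of a uniform precession, a damped nutation and a re-excited nutation. The damping rate is $\frac12\sqrt{3q}\,\theta/T$, where $1/p+1/q=1$. This identifies the best derivative gain for the damped-gyroscope error dynamics of Raj, Colombo and Simha, and gives an explicit asymptotic formula for the minimum time. For fuel, $p=1$, we determine the structure of the optimum at every nonzero spin rate: each optimal maneuver has at most four impulses and one arc of steady precession. At high spin all of these occur, and each coast lasts asymptotically one third of a nutation period.

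## 1. Introduction

A torque applied to a spinning axisymmetric body produces a slow precession and a fast nutation. Raj, Colombo and Simha [1] used this fact to modify the geometric proportional-derivative law on the sphere [2]. Their controller commands a precession along the geodesic to the target and makes the velocity error behave as a damped gyroscope, with a free damping gain $k_D$. They prove almost global stability, and argue from simulations that the law is efficient. This raises a question. *Does an optimal maneuver really have this structure, and if so, which damping gain does it use?*

Optimal reorientation of spinning bodies has a long history. The minimum-time problem was solved numerically for two torques in [3, 4] and for three torques in [5]. Analytical quasi-optimal turns are given in [6]. For fuel, prescribed impulsive schemes are optimized in [7, 8], and necessary conditions for large-angle turns with body-fixed jets are derived in [9]. Fuel-optimal singular arcs are studied in [10] for an inertially symmetric body. It is classical that a slow turn uses an angular impulse close to the spin momentum times $\theta$. This leading term cannot distinguish between damping gains. To our knowledge, neither the next term nor the global structure of fixed-time minimum-fuel turns has been determined.

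In this work we compare all admissible maneuvers of the nonlinear system, for a fixed angle $0<\theta<\pi$. The results are:

- For $1<p\le\infty$ and high spin, the least effort is found to second order. Every maneuver attaining it has asymptotically the error structure of [1], with a time-dependent reference and the gain $k_D=\frac12\sqrt{3q}\,\theta/T$ (Theorem 1).
- For $p=1$ and any spin and duration, every optimal maneuver has at most four impulses and one steady precession (Theorem 2). At high spin the least fuel is found to third order (Theorem 3).

The fuel analysis uses Lawden's primer vector [11] and the duality method of Neustadt [12].

Section 2 derives the equations of motion. Sections 3 and 4 treat $p>1$ and $p=1$. Section 5 compares the results with geodesic steering, and Section 6 concludes. Three lemmas are proved in the Appendices.

## 2. Spinning rigid body dynamics

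Let $\Gamma\in S^2$ be the spin axis, $h>0$ the spin momentum and $J$ the transverse moment of inertia. The nutation rate is $\bar k=h/J$. The torque $M$ is perpendicular to $\Gamma$. Put
$$N=\bar kT,\qquad \varepsilon=1/N,\qquad U=TM/h,$$
and measure time in units of $T$. Write $w=\Gamma'$, let $i$ denote $\Gamma\times$ on tangent vectors, and let $D_t$ be the derivative in the non-spinning frame of [1], that is, the covariant derivative. The angular momentum, in units of $h$, obeys
$$L=\Gamma+\varepsilon iw,\qquad U=L'=w+i\varepsilon D_tw. \tag{1}$$
This is the familiar description of a gyroscope as a charge in a magnetic field (see [13]). It implies $\varepsilon\,|w|'\le|U|$.

A *maneuver* joins $\Gamma_0$ to $\Gamma_d$, at distance $\theta$, with $w=0$ at both ends. Define
$$C_p=\inf\|U\|_{L^p(0,1)}$$
over all maneuvers, with the Euclidean norm on $U$. For $p=1$ we allow impulses: $w$ has bounded variation and vanishes outside $[0,1]$, and $U$ is a measure. Since $|L|\ge1$, the path of $L$ has length at least $\theta$. Hence $C_p\ge\theta$.

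Take $e=\Gamma_0\times\Gamma_d/\sin\theta$ as the north pole. Let $\xi$ and $\eta$ be the longitude and latitude of $\Gamma$, with $\xi(0)=0$, and put $z=\sin\eta$, $c=\cos\eta$. Let $E$ be the unit vector pointing east. We identify $w_1E+w_2\,iE$ with the complex number $w_1+iw_2$, and a dot between vectors denotes the real inner product. Then $w=c\xi'+i\eta'$ and
$$U=w+i\varepsilon w'-\varepsilon gw,\qquad g=w_1\tan\eta. \tag{2}$$
The components of $L$ along $e$ and along the equatorial direction of longitude $\xi$ are
$$Z=z+\varepsilon cw_1,\qquad H=c-\varepsilon zw_1,\qquad H^2+Z^2=1+\varepsilon^2w_1^2. \tag{3}$$
Differentiating $L\cdot e=Z$ and $L\cdot E=-\varepsilon w_2$ gives
$$Z'=cU_2,\qquad U_1+\varepsilon w_2'=H\xi'. \tag{4}$$

## 3. Optimal nutation damping

Fix $\theta\in(0,\pi)$ and $p\in(1,\infty]$. Constants may depend on them, but not on $N$. With $1/p+1/q=1$, define
$$\mu=\frac{\sqrt{3q}}2\,\theta,\qquad n_*(t)=-\theta\,\frac{\sinh\mu(1-t)+e^{-iN}\sinh\mu t}{\sinh\mu},$$
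and
$$Q=\int_0^1\Big(\frac{|n_*'|^2}{q\theta}+\frac{3\theta}4|n_*|^2\Big)dt=\frac{2\theta\mu}{q}\,\frac{\cosh\mu-\cos N}{\sinh\mu}.$$

**Theorem 1.** *As $N\to\infty$,*
$$C_p=\theta+\frac1{N^2}\Big(\frac{\theta^3}2+Q\Big)+O(N^{-3}). \tag{5}$$
*Moreover, for fixed $K$, every maneuver with $\|U\|_p\le\theta+K/N^2$ stays within $O(1/N)$ of the equator and satisfies*
$$\frac{3\theta}4\int_0^1\big|w-\theta-e^{iNt}n_*\big|^2dt\le N^2\big(\|U\|_p-C_p\big)+O(1/N). \tag{6}$$

The proof uses two lemmas from Appendix A. Both hold for large $N$, with constants that also depend on $K$.

**Lemma 1.** *A maneuver with $\|U\|_p\le\theta+K\varepsilon^2$ avoids the poles and has $\xi(1)=\theta$. Its torque is $U=\theta+\varepsilon f$ with $\|f\|_1=O(1)$.*

**Lemma 2.** *Let a motion start at $\Gamma_0$ with $w=0$, and let $U=\theta+\varepsilon f$ with $\|f\|_1\le K$. Put $n=e^{-iNt}(w-\theta)$ and $y=Z/\varepsilon$. Then $n$ and $y$ are bounded, $\eta=O(\varepsilon)$, and*
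$$n'=-ie^{-iNt}f+O(\varepsilon),\qquad y'=cf_2,$$
$$\int_0^1U_1\,dt+\varepsilon w_2(1)=\xi(1)+\varepsilon^2\Big(\frac{\theta^3}2+\frac{3\theta}4\int|n|^2-\frac\theta2\int y^2\Big)+O(\varepsilon^3). \tag{7}$$

*Proof of Theorem 1.* We repeatedly use that $\int b\,e^{ijNt}dt=O(\varepsilon)$ for integers $j\neq0$, when the size and variation of $b$ are $O(1)$. Put $\gamma=ie^{iNt}n_*'$.

*Lower bound.* Take a maneuver as in Lemma 1. Then $n-n_*$ and $y$ vanish at both ends. Define $\phi$ by $\phi'=-\theta y$ and $\int\phi=0$, and set
$$G=1+\varepsilon\zeta,\qquad \zeta=\frac{2\gamma}{q\theta}+i\phi.$$
Since $\int\zeta_1=O(\varepsilon)$, Taylor expansion gives
$$\begin{aligned}\|G\|_q&=1+\varepsilon\int\zeta_1+\frac{\varepsilon^2}2\int\big((q-1)\zeta_1^2+\zeta_2^2\big)+O(\varepsilon^3)\\&=1+\varepsilon\int\zeta_1+\varepsilon^2\int\Big(\frac{|n_*'|^2}{q\theta^2}+\frac{\phi^2}2\Big)+O(\varepsilon^3).\end{aligned}$$
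By Lemma 2, $\gamma\cdot f=n_*'\cdot n'+O(\varepsilon)$ and $\int\phi f_2=\theta\int y^2+O(\varepsilon)$. Therefore
$$\int G\cdot U=\int U_1+\varepsilon\theta\int\zeta_1+\varepsilon^2\int\Big(\frac2{q\theta}\,n_*'\cdot n'+\theta y^2\Big)+O(\varepsilon^3).$$
Hölder's inequality and (7) now give
$$N^2(\|U\|_p-\theta)\ge\frac{\theta^3}2+\int\Big(\frac{3\theta}4|n|^2+\frac{2n_*'\cdot n'-|n_*'|^2}{q\theta}\Big)+\frac\theta2\int(y^2-\phi^2)-O(\varepsilon).$$
The last integral is nonnegative, because Wirtinger's inequality gives $\int\phi^2\le(\theta/\pi)^2\int y^2$. Integrating by parts and using $n_*''=\mu^2n_*$, we obtain
$$N^2(\|U\|_p-\theta)\ge\frac{\theta^3}2+Q+\frac{3\theta}4\int|n-n_*|^2-O(\varepsilon). \tag{8}$$

*Upper bound.* Put
$$f^*=\frac2p\gamma_1+\frac{2i}q\gamma_2=\gamma+\Big(\frac1p-\frac1q\Big)\bar\gamma.$$
For $(a,b,d)\in\mathbb R\times\mathbb R\times\mathbb C$ of norm at most $R\le N$, apply the torque
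$$U=(\theta+\varepsilon f_1^*+\varepsilon^2a)\exp\Big(\frac{i\varepsilon}\theta\big[f_2^*+\varepsilon b+2\varepsilon\operatorname{Re}(de^{iNt})\big]\Big).$$
With error constants independent of $R$,
$$f=f^*+\varepsilon\big(a+ib+2i\operatorname{Re}(de^{iNt})\big)+O(\varepsilon).$$
Lemma 2 then gives
$$n-n_*=\varepsilon\,d\,t+O(\varepsilon),\qquad y=\varepsilon bt+O(\varepsilon),\qquad \xi(1)-\theta-\varepsilon w_2(1)=\varepsilon^2a+O(\varepsilon^2).$$
So the continuous map
$$(a,b,d)\mapsto\big(N^2[\xi(1)-\theta-\varepsilon w_2(1)],\ Ny(1),\ N[n(1)-n_*(1)]\big)$$
differs from the identity by at most a constant. Choose $R$ equal to this constant. By Brouwer's theorem the map has a zero. There $w(1)=0$, $\eta(1)=0$ and $\xi(1)=\theta$, so the motion is a maneuver.

For this maneuver, $n=n_*+O(\varepsilon)$ and $y=O(\varepsilon)$. Expanding the norm about the mean of $|U|$ gives
$$\|U\|_p=\int U_1+\frac{\varepsilon^2}{2\theta}\int\big((p-1)f_1^{*2}+f_2^{*2}\big)+O(\varepsilon^3)=\int U_1+\frac{\varepsilon^2}{q\theta}\int|n_*'|^2+O(\varepsilon^3).$$
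For $p=\infty$, $|U|$ is constant and the term in $f_1^*$ is absent. Now (7) gives the upper bound in (5). Together with (8), this proves (5) and (6). ∎

**Remark 1.** The velocity profile in (6) is $w_d+w_e$, where
$$w_e=\alpha e^{(iN-\mu)t},\qquad w_d=\theta+\tilde\alpha e^{(iN+\mu)(t-1)},$$
and $|\alpha|,|\tilde\alpha|$ are bounded away from zero. In physical time,
$$\dot w_e=(i\bar k-k_D)w_e,\qquad k_D=\frac{\sqrt{3q}}2\,\frac\theta T.$$
This is the error equation of [1], written in the non-spinning frame. The reference differs from the one in [1]: it is a uniform precession plus a growing nutation, which brings the axis to rest on time. By (6), a profile of this form with any other fixed rate in place of $\mu$ loses a positive multiple of $N^{-2}$.

The gain is an effect of curvature. In the small-angle model $H\equiv1$, so the penalty $\frac{3\theta}4|n|^2$ in (7) disappears.

**Corollary 1.** *Let $|M|\le M_0$ and $\delta=JM_0/h^2$. As $\delta\to0$, the minimum time is*
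$$T_{\min}=\frac h{M_0}\left[\theta+\delta^2\Big(\frac\theta2+\sqrt3\,\frac{\cosh(\sqrt3\theta/2)-\cos(\theta/\delta)}{\sinh(\sqrt3\theta/2)}\Big)+O(\delta^3)\right].$$

*Proof.* A duration is feasible if $C_\infty<N\delta$ and infeasible if $C_\infty>N\delta$. Since $C_\infty\ge\theta$, (5) places the least feasible $N$ at $\theta/\delta+O(\delta)$. Substitute this into the second-order term of (5), with $q=1$. ∎

## 4. Minimum-fuel maneuvers

In this section and Appendix B, time is measured in units of $1/\bar k$. Thus (1)–(4) hold with $\varepsilon=1$ on $[0,N]$, and the fuel $\|U\|_1$ is unchanged.

A *coast* is an interval without torque. On a coast, $\Gamma$ circles $L$ at the rate $\ell=|L|$, the speed $|w|$ is constant, and
$$\ddot z=Z-\ell^2z. \tag{9}$$

### 4.1 Structure of the optimum

**Theorem 2.** *For every $\theta\in(0,\pi)$ and $N>0$, a minimum-fuel maneuver exists. Every such maneuver has the following properties.*

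1. *On $(0,N)$, the axis stays south of the equator and its longitude increases from $0$ to $\theta$. The component $Z=e\cdot L$ is a positive constant.*
2. *There are impulses at $0$ and $N$. Any other torque points east and is supported on one interval $[t_1,t_2]$, possibly a point. It consists of at most an impulse at each end of this interval and a torque of constant magnitude in between.*
3. *If $t_1<t_2$, which always happens when $N\ge2\pi$, the axis precesses steadily on $(t_1,t_2)$. Its latitude is $-\beta$ with $0<\beta<\pi/4$, its speed is $\frac12\tan2\beta$, and $Z=\sin^3\beta/\cos2\beta$.*

*Proof. Step 1: the primer.* Express $w$ in the non-spinning frame. Then $U$ is linear in $w$, and the angle turned, $\Theta(w)$, is continuous in the $L^1$ norm of $w$. A bound on fuel bounds the variation of $w$, so Helly's theorem gives a minimizer.

If $\Theta(w)>\theta$, some multiple $sw$ with $s<1$ turns through exactly $\theta$ with less fuel. Hence a minimizer maximizes $\Theta$ on the convex set $\|U\|_1\le C_1$. It therefore also maximizes the derivative of $\Theta$ on that set. This derivative is
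$$\Lambda(v)=\int e_\perp\cdot iv\,dt,\qquad e_\perp=e-z\Gamma,$$
because a variation $v$ rotates the final frame by $\int\Gamma\times v\,dt$.

The torques $U[v]$ of rest-to-rest motions are exactly the measures annihilating $\mathbb Ce^{it}$. Every solution of $D_tP=iP-e_\perp$ satisfies $\int P\cdot U[v]=\Lambda(v)$, and these solutions form a coset of $\mathbb Ce^{it}$. By Hahn–Banach, the norm of $\Lambda$ equals the least supremum norm in this coset. That norm is positive, since $e_\perp(0)\neq0$. After rescaling we obtain $m>0$ and a tangent field $P$ with
$$D_tP=iP-me_\perp,\qquad |P|\le1,\qquad U=P|U|.$$
In particular $|P|=1$ on the support of $U$.

*Step 2: contacts.* The measure $Dw$ equals $iw\,dt-iU$. Hence $P\cdot w+mz$ is constant, and its initial value gives
$$P\cdot w=-mz. \tag{10}$$
It follows that
$$\tfrac12\tfrac d{dt}|P|^2=-m\,e\cdot P,\qquad \tfrac d{dt}(e\cdot P)=e\cdot iP+m(2z^2-1).$$

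Call $t\in(0,N)$ a *contact* if $|P(t)|=1$. At a contact $|P|^2$ is maximal, so $e\cdot P=0$. Thus $Z$ is constant on $(0,N)$. If there is an impulse at $0$, then $|P(0)|=1$ and $e\cdot P(0)\ge0$. Hence $Z\ge0$.

The south pole is never visited, and the north pole only if $Z=1$. Elsewhere $w_1=(Z-z)/c$. At a contact $P=\pm E$, and (10) and the second derivative test give
$$\pm(Z-z)=-mzc,\qquad \pm c\ge m(1-2z^2). \tag{11}$$
Put $\sigma=P\cdot iw$. Then $|w|^2|P|^2=m^2z^2+\sigma^2$. On a coast,
$$\dot\sigma=-mcw_1,\qquad \dot w_2=(1-g)w_1,\qquad 1-g=\frac{1-Zz}{c^2}. \tag{12}$$

*Step 3: $Z>0$.* Suppose $Z=0$. Consider a coast with $w\ne0$ that starts on the equator with $|P|=1$. Measuring time from its start, $z=B\sin\ell t$ and $\dot\sigma=mz$. Since $\ell>1$, $|P|^2$ is a strictly concave quadratic in $\cos\ell t$. It equals $1$ when $\cos\ell t=1$ and does not exceed $1$ just afterwards. So it returns to $1$ only after whole revolutions.

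By (11), $z$ takes finitely many values on the support of $U$. A first nonzero value would have to be reached by a coast of the kind just described, which is impossible. Hence $z=0$, and so $\dot\xi=0$, on this support. The remaining intervals are rests or whole revolutions. This gives $\Gamma_d=\Gamma_0$, a contradiction.

Consequently no maneuver with fuel at most $C_1$ takes less time than $N$. Otherwise, adding an initial rest would give a minimizer with $Z=0$. Two properties follow.

**(I)** *The path of $\Gamma$ is injective.* A loop could be replaced by the single impulse equal to the change of $L$ along it.

**(II)** *Any two points of the path, other than the pair of endpoints, are at distance less than $\theta$.* Otherwise, replace the motion before the first point and after the second by single impulses. This costs no more, because $|w|'\le|U|$. Then scale $w$ down to turn through $\theta$ in less time.

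*Step 4: southern contacts.* Put $x=-z$. By (11), there are no contacts on the equator. A southern contact has $P=E$, and $x$ is a zero, with nonnegative slope, of the strictly convex function
$$Z+x-mx\sqrt{1-x^2},\qquad 0<x<1.$$
So all southern contacts have the same value $x=s$. When one exists, (11) also gives
$$m=\frac{Z+s}{s\sqrt{1-s^2}}\ge1+2Z,\qquad \frac{1+Zs}{(1-s^2)^{3/2}}\ge m. \tag{13}$$

**Lemma 3.** *A minimum-fuel maneuver has $z<0$ on $(0,N)$, and $\xi$ increases from $0$ to $\theta$.*

The lemma is proved in Appendix B from Steps 1–4. It completes statement 1.

*Step 5: the contacts form an interval.* Suppose a coast joins two consecutive contacts. By (9), $x$ is strictly concave along it, so $x>s$ in its interior. The function $(1+Zx)/c^3$ increases with $x$. By (12) and (13),
$$\tfrac d{dt}(\sigma+w_2)=(1-g-mc)w_1>0. \tag{14}$$
But $\sigma+w_2=0$ at both contacts, since $P=E$ there. This is a contradiction.

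The contact set is therefore empty or an interval $[t_1,t_2]$ on which $x\equiv s$. In its interior $w$ is constant in the east–north frame, and so is $U$, by (2). The end impulses exist because $Z>0$. This proves statement 2.

A southern coast covers less than half of its circle, so it lasts less than $\pi$. Hence $t_1<t_2$ when $N\ge2\pi$. On $(t_1,t_2)$ we have $e\cdot P\equiv0$, so the inequality in (11) is an equality. With $s=\sin\beta$ this gives $m=\cos\beta/\cos2\beta$. Then $w_1=ms$ and (11) yield statement 3. ∎

### 4.2 The high-spin limit

**Theorem 3.** *For fixed $\theta\in(0,\pi)$, as $N\to\infty$,*
$$C_1=\theta+\frac{\theta^3}{2N^2}+\Big(\frac{4\pi}3-2\sqrt3\Big)\frac{\theta^3}{N^3}+O(N^{-4}).$$
*In every minimum-fuel maneuver, both coasts last $2\pi/3+O(N^{-2})$. The four impulses have sizes $(2,1,1,2)\,\theta/(\sqrt3N)+O(N^{-2})$.*

*Proof.* On the steady arc $\dot\xi=u:=s/(1-2s^2)$. Since $u(N-2\pi)\le\theta$, we have $s=O(1/N)$. Also $Z=s^3+O(s^5)$ and $m=1+\frac32s^2+O(s^4)$.

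Let $v=|w(0^+)|$ and $a=\dot x(0^+)=\sqrt{v^2-Z^2}$. The first impulse costs $v$ and turns $L$ by $\arctan v$. Uniform motion along the geodesic costs $\theta+2\theta/N$. Hence $v-\arctan v\le2\theta/N$, and $v\to0$.

On the first coast, (9) gives
$$x=\frac a\ell\sin\ell t-\frac Z{\ell^2}(1-\cos\ell t).$$
Therefore $s\le a$, $x=a\sin t+O(a^3)$, and $s=a\sin t_1+O(a^3)$. The impulse at $t_1$ points east and brings $w_2$ to zero. Thus $\dot x(t_1^-)\le0$, and $\cos t_1\le O(a^2)$.

Along this coast, $\sigma+w_2$ goes from $v-a=O(a^5)$ to $0$. Also $1-g-mc=\frac32(x^2-s^2)+O(a^4)$. Integrating the identity in (14) and dividing by $\frac32a^3$ gives
$$O(a^2)=\int_0^{t_1}(\sin^2t-\sin^2t_1)\sin t\,dt=-\tfrac13(1-\cos t_1)^2(1+2\cos t_1).$$
Hence $t_1=2\pi/3+O(a^2)$ and $a=2s/\sqrt3+O(s^3)$. The second impulse has size $a/2+O(a^3)$. The last coast is treated in the same way. Summing the longitudes gives $u=\theta/N+O(N^{-2})$, and the sizes of the impulses follow.

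The fuel exceeds $\int U_1$ only through the two end impulses, and by $O(s^5)$. So (3) and (4) give
$$C_1=\int H\,d\xi+O(s^5)=\theta+\tfrac12\int\dot\xi^3dt+O(N^{-4}).$$
Write
$$\int\dot\xi^3dt=(3u^2\theta-2u^3N)+\int(\dot\xi^3-3u^2\dot\xi+2u^3)\,dt.$$
The first term is stationary at $u=\theta/N$, so it equals $\theta^3/N^2+O(N^{-4})$. The last integrand vanishes on the steady arc. With $W=(2/\sqrt3)\sin t$, each coast contributes
$$s^3\int_0^{2\pi/3}(W^3-3W+2)\,dt+O(s^5)=\Big(\frac{4\pi}3-2\sqrt3\Big)s^3+O(s^5).\qquad∎$$

## 5. Comparison with geodesic steering

In [1], controllers are compared by how closely the axis follows the geodesic. Theorem 1 supports this criterion, since near-optimal paths lie within $O(1/N)$ of the great circle.

Following the great circle exactly, however, is not optimal. In the units of Section 2, such a motion has real $w$ and $|U|^2=w^2+\varepsilon^2w'^2$. For $N\ge\pi$ this gives
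$$|w|\le\|U\|_\infty\sin\min\{Nt,\ N(1-t),\ \pi/2\},$$
and integration yields
$$\|U\|_\infty\ge\frac{\theta}{1-(\pi-2)/N}.$$
The excess peak torque is thus of order $1/N$, whereas (5) has an excess of order $1/N^2$. Letting the nutation decay slowly is better than suppressing it at once.

The spinning tricopter of [1] has $\bar k\approx46.6$ rad/s, so a $90^\circ$ turn in 2 s has $N\approx93$. Remark 1 gives $k_D\approx0.68\ \mathrm{s}^{-1}$ for least peak torque and $k_D\approx0.96\ \mathrm{s}^{-1}$ for least $L^2$ effort. These values come from the asymptotic formula and have not been tested in flight.

## 6. Conclusions

For $1<p\le\infty$ and high spin, optimal maneuvers have asymptotically the damped-gyroscope error dynamics of [1]. The optimal gain is a fixed multiple of the slew rate and does not depend on spin or inertia. It diverges as $p\to1$. At $p=1$ and high spin, the nutation is instead removed by one impulse after about a third of a period. The bound of four impulses and one steady precession holds for every spin and duration. The analysis assumes $\theta<\pi$, a Euclidean torque norm and ideal actuators. Motor dynamics are not covered.

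## Appendix A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* We have $\theta\le\|U\|_1\le\theta+K\varepsilon^2$, so $\ell=|L|=\sqrt{1+\varepsilon^2|w|^2}\le5$. The curve $\hat L=L/\ell$ joins $\Gamma_0$ to $\Gamma_d$ and has length at most $\theta+K\varepsilon^2$. Let $b$ and $\lambda$ be its latitude and longitude.

Let the triangle $\Gamma_0\Gamma_d\hat L$ have sides $\theta,d_0,d_1$ and semiperimeter $S$. Its Gram determinant is
$$\sin^2\theta\sin^2b=4\sin S\,\sin(S-\theta)\sin(S-d_0)\sin(S-d_1)\le2K\varepsilon^2.$$
So $b=O(\varepsilon)$. If $\hat E$ is the east vector at $\hat L$, then $\lambda'=U\cdot\hat E/(\ell\cos b)$. Hence $|\lambda(1)|\le\theta+O(\varepsilon^2)$, which forces $\lambda(1)=\theta$. It follows that
$$\int|U|\Big(1-\frac1\ell\Big)+\int\frac{|U|-U\cdot\hat E}\ell=O(\varepsilon^2),$$
with both integrands nonnegative.

The first term gives $\int|U||w|^2=O(1)$. Since $\varepsilon|w|'\le|U|$, we get $\varepsilon|w|^3=O(1)$. Thus $|\Gamma-\hat L|\le\varepsilon|w|=O(\varepsilon^{2/3})$. So $\Gamma$ stays near the equator, $\xi(1)=\theta$, and $|E-\hat E|=O(\varepsilon|w|)$.

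The second term now gives $\int|U|\,\big|U/|U|-E\big|^2=O(\varepsilon^2)$. By Cauchy–Schwarz, $\big\|U-|U|E\big\|_1=O(\varepsilon)$.

Finally, put $r=\min(p,2)$ and $\Delta=|U|-\theta$. Since $\int\Delta\ge0$,
$$\int\big(|U|^r-\theta^r-r\theta^{r-1}\Delta\big)=O(\varepsilon^2).$$
The integrand is at least a positive constant times $\min(\Delta^2,|\Delta|)$. Hence $\|\Delta\|_1=O(\varepsilon)$. ∎

*Proof of Lemma 2.* Equation (2) becomes $n'=-ie^{-iNt}(f+gw)$, so $|n|'\le|f|+\theta|g|$. While $|\eta|\le\pi/4$ we have $|g|\le\theta+|n|$, and Gronwall's inequality bounds $n$. By (4), $y'=cf_2$, so $y$ is bounded. Then (3) gives $\eta=O(\varepsilon)$. By continuity these bounds hold on all of $[0,1]$, and $g=O(\varepsilon)$.

Next, $H=1+\frac12\varepsilon^2(w_1^2-y^2)+O(\varepsilon^4)$ and $\xi'=w_1+O(\varepsilon^2)$. Integrating (4) gives
$$\int U_1+\varepsilon w_2(1)=\xi(1)+\frac{\varepsilon^2}2\int(w_1^3-y^2w_1)+O(\varepsilon^4).$$
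Here $w_1=\theta+\operatorname{Re}(e^{iNt}n)$, and $n$ and $y$ have variation $O(1)$. Discarding the oscillatory terms yields (7). ∎

## Appendix B. Proof of Lemma 3

By (11), contacts have $|z|\ge Z/(1+m)$. So the equator is met only on coasts, and it cuts the path into finitely many northern and southern arcs.

*Southern arcs.* Here $w_1>0$, so the arc is a graph over an interval of longitudes, which we call its *base*. The base is shorter than $2\pi$. Otherwise $z(\xi+2\pi)-z(\xi)$ would vanish somewhere, contrary to (I).

*Northern arcs.* By (10), $|w|\ge mz>0$ and
$$iw\cdot Dw=|w|^2dt+mz|U|>0.$$
So the arc always turns left. Under central projection it becomes a simple, proper, left-turning plane curve. The region on its left is convex, by the Tietze–Nakajima theorem that a closed, connected, locally convex plane set is convex. Hence this region meets the equator in an arc, the *base*, that runs east from the end point to the starting point. By convexity and (II), the base is shorter than $\pi$.

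*The two types alternate.* On the equator $\ddot z=Z>0$, so the path can only be tangent to it from the north, heading east. After an interior tangency, the second northern arc would start inside the convex region of the first. By (I) it would end less than $\pi$ to the east of its starting point. This contradicts the previous paragraph.

By (II), no base has length exactly $\pi$. Two cases remain.

**Case 1: all bases are shorter than $\pi$.** Choose an arc with a longest base $I$. The base of the next arc runs back along $I$, so it lies inside $I$. The arc after that starts inside the region bounded by the chosen arc and $I$. By (I) it ends in $I$, and its direction places its base inside the preceding one.

By induction the bases are nested, both forward and backward in time. So $\Gamma_0,\Gamma_d\in I$, and by (II) the chosen arc is the whole path. It is southern, because $\Gamma_d$ lies $\theta<\pi$ to the east of $\Gamma_0$. This is the assertion of the lemma.

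**Case 2: some southern base $[B,A]$ is longer than $\pi$.** We derive a contradiction. Since $\theta<\pi$, there is also a northern arc. The long arc is not a single coast, so it contains a contact, and (13) gives $m\ge1+2Z$. Time reversal, combined with the reflection exchanging $\Gamma_0$ and $\Gamma_d$, preserves minimizers and $Z$. We use this symmetry twice.

*Suppose $Z\ge1$.* We may assume that a northern arc follows the long arc. The antipodal image of the long arc is a northern graph over $[B+\pi,A+\pi]$. The northern arc starts below this graph, at longitude $A$. Its longitude increases, because $w_1>0$ away from the pole. Before ending, it must reach the pole or the longitude $A+\pi$. So it meets the graph. The path then contains two antipodal points, contrary to (II).

*Suppose $Z<1$.* A contact with $P=-E$ would, by (11), have $0<z<Z$ and
$$z(1-z^2)\le(Z-z)(2z^2-1)\le(1-z)(2z^2-1).$$
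This is impossible. So all contacts have $P=E$ and $H=c+mz^2>1$, and northern contacts have $z>Z$.

Let $(\rho,\lambda)$ be polar coordinates of the equatorial projection of $L$. Then $\rho>1$ on $(0,N)$. Since $H>0$ throughout, we may take $|\xi-\lambda|<\pi/2$. Put $\alpha=\arccos(1/\rho)$. The axis crosses the equator southward at $\xi=\lambda-\alpha$ and northward at $\xi=\lambda+\alpha$. Under torque,
$$d\lambda=H|U|/\rho^2,\qquad |d\alpha|\le|U|/\rho^2,$$
also along the segment traced by an impulse. So both $\lambda-\alpha$ and $\lambda+\alpha$ are nondecreasing.

At a contact, $\cos(\xi-\lambda)=H/\rho>1/\rho$, so $|\xi-\lambda|<\alpha$. A coast that descends through $z=Z$ continues to the equator. Hence $z>Z$, and $\xi$ decreases, between the first and last contacts of a northern arc. It follows that every northern arc ends at a smaller longitude than it starts.

Two successive southern bases would therefore satisfy $B_1\le B_2\le A_1\le A_2$. Their graphs would meet, contrary to (I). So there is only one southern arc, and by symmetry we may assume that the path starts with a northern arc.

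Let $v=|w(0^+)|$. Then $\sigma(0^+)=v$ and $w_2(0^+)=\sqrt{v^2-Z^2}$. There are no contacts with $0\le z\le Z$, and $w_2$ increases there by (12). So the first coast reaches $z=Z$ at some time $\tau$, with $w_2=v$. On $[0,\tau]$,
$$\frac c{1-g}=\frac{c^3}{1-Zz}\le1+Z.$$
Consequently
$$Y:=\int_0^\tau cw_1\,dt\le(1+Z)Y_0,\qquad Y_0=v-\sqrt{v^2-Z^2}.$$
The condition $|P(\tau)|\le1$ reads $m^2Z^2+(v-mY)^2\le v^2$, that is,
$$m\le\frac{2vY}{Z^2+Y^2}.$$
Now $Y_0\le Z$ and $Z^2+Y_0^2=2vY_0$. The right side is therefore at most $1$ if $Y\le Y_0$, and at most $Y/Y_0$ otherwise. Thus $m\le1+Z$, contradicting $m\ge1+2Z$. ∎
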